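\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,tikz,geometry,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\KR}{\mathrm{KR}}
\newcommand{\dkl}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\Pac}{\mathcal{P}_{\mathrm{ac}}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\title[Knothe-Rosenblatt limits under arbitrary scalings]{Knothe-Rosenblatt limits of soft-constrained optimal transport under arbitrary scalings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Knothe-Rosenblatt (KR) rearrangement can be approximated by minimizing a quadratic transport cost with weights $1,\eps,\dots,\eps^{d-1}$, plus $\lambda$ times the Kullback-Leibler divergence to the target. For compactly supported densities, Baptista, Hoffmann, Nguyen and Zhang obtained it as an iterated limit in $\eps\to0$ and $\lambda\to\infty$. We treat every joint scaling of the two parameters and every pair of probability densities, with no support, moment or regularity assumption. If two distinct densities share the joint law of their first $m$ coordinates and no more, the KR map is recovered if and only if $\lambda/\eps^m\to\infty$. For the other scalings we give an explicit triangular limit, with a necessary and sufficient condition for the maps and their symmetrized Jacobians to converge. Convergence of the Jacobians also yields convergence of the densities and velocity fields in the soft-constrained Benamou-Brenier problem, which settles a question left open by those authors.
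\end{abstract}
\maketitle

\section{Introduction}

Many maps carry a source measure $\mu$ on $\R^d$ to a target measure $\nu$. Optimal transport selects one by minimizing a cost. The Knothe-Rosenblatt (KR) rearrangement \cite{Kno57,Ros52},
\[
T_{\KR}(x)=(T_1(x_1),T_2(x_1,x_2),\dots,T_d(x_1,\dots,x_d)),
\]
selects one by matching one-dimensional conditional laws in order, which makes it a basic tool for conditional sampling \cite{BBH26}. The two constructions are linked by the cost
\[
c_\eps(x,y)=\|x-y\|_\eps^2=\sum_{i=1}^d\eps^{i-1}(x_i-y_i)^2 .
\]
Carlier, Galichon and Santambrogio \cite{CGS10} proved that the $c_\eps$-optimal maps tend to $T_{\KR}$ as $\eps\to0$, for measures with finite second moments and atomless conditionals.

Numerical methods often replace the constraint $T_\sharp\mu=\nu$ by a penalty and compute
\begin{equation}\label{eq:monge}
T_{\eps,\lambda}=\operatorname*{arg\,min}_T\Big\{\lambda\,\dkl(T_\sharp\mu\|\nu)+\int c_\eps(x,T(x))\,d\mu\Big\},
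\end{equation}
where $\dkl$ is the Kullback-Leibler divergence. The work closest to ours is that of Baptista, Hoffmann, Nguyen and Zhang \cite[Theorems 3.6--3.8]{BHNZ25}. For compactly supported densities, they show that the plan of $T_{\eps,\lambda}$ converges narrowly as $\eps\to0$ to a KR plan with a perturbed target, and that both iterated limits in $\eps\to0$ and $\lambda\to\infty$ give the plan of $T_{\KR}$. Iterated limits provide some successful sequence $(\eps_n,\lambda_n)$, but do not tell whether a given sequence succeeds.

We determine exactly which sequences succeed, for arbitrary densities. Let $\mu\neq\nu$, and let $m\ge0$ be the largest integer such that the first $m$ coordinates have the same joint law under both measures. Theorem~\ref{thm:exact} states that, whenever $\eps_n\to0$,
\[
T_{\eps_n,\lambda_n}\to T_{\KR}\qquad\Longleftrightarrow\qquad \lambda_n/\eps_n^{\,m}\to\infty .
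\]
In particular every sequence tending to $(0,\infty)$ succeeds. In conditional sampling the measures share the law of the conditioning variables, so $m\geq1$ and the penalty may even tend to zero.

This criterion comes from a description of all scalings, Theorem~\ref{thm:main}. There are $d$ critical scales $\lambda\sim\eps^k$, $0\le k<d$. At the $k$-th scale the limit fixes the first $k$ coordinates, solves a one-dimensional penalized problem in the next one, and reproduces the remaining conditionals of $\nu$ exactly. The case $k=0$ identifies the perturbed target and extends $T_{\eps,\lambda}$ continuously to $[0,1]\times(0,\infty]$; see Figure~\ref{fig}. The convergence includes a symmetrized Jacobian matrix, although the densities are only measurable.

\begin{figure}[ht]
\begin{tikzpicture}
\node (a) at (0,2.2) {$T_{\eps,\lambda}$};
\node (b) at (5,2.2) {$T_{\eps,\infty}$};
\node (c) at (0,0) {$T_{0,\lambda}$};
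\node (d) at (5,0) {$T_{\KR}$};
\draw[->] (a)--(b) node[midway,above] {$\lambda\to\infty$};
\draw[->] (c)--(d) node[midway,below] {$\lambda\to\infty$};
\draw[->] (a)--(c) node[midway,left] {$\eps\to0$};
\draw[->] (b)--(d) node[midway,right] {$\eps\to0$};
\draw[->] (a)--(d) node[midway,above,sloped] {any path};
\end{tikzpicture}
\caption{The outer square is the diagram of \cite{BHNZ25}. Here all five arrows hold for arbitrary densities, and also for the symmetrized Jacobians, the interpolating densities and the velocity fields.}\label{fig}
\end{figure}

Problem \eqref{eq:monge} has a dynamic counterpart of Benamou-Brenier type. In \cite[Theorem 4.2]{BHNZ25}, the optimal velocities are shown to become triangular under a hard constraint, for smooth densities bounded above and below. Whether the two limits commute under a soft constraint is posed there as an open problem, the obstacle being the regularity of the free terminal density. Theorem~\ref{thm:dyn} answers the question affirmatively without any regularity.

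Other related work concerns the hard constraint. Bonnotte \cite{Bon13} studies smooth dependence on the weights for smooth data on the torus. Block-triangular limits appear in \cite{HHT23,CHSW24}, with a rate for Gaussians in \cite{BPB24}, and triangular velocity fields in \cite{CHSW24,KMS24}. The arguments of \cite{CGS10,BHNZ25} compare transport costs at successive orders in $\eps$. This needs finite costs, which can fail for the perturbed target even when $\mu$ and $\nu$ have second moments (Remark~\ref{rem:moments}). We keep their induction over coordinates, but drive it by the Jacobian equation and the inequalities of Hadamard and Fischer. The idea that convergence of determinants can force convergence of Hessians is due to De Philippis and Figalli \cite{DF13}, for a fixed cost and densities bounded above and below on convex domains. Applying the arithmetic-geometric mean inequality to a transport Jacobian goes back to \cite{Kno57}. For the penalized problem we use an equilibrium condition of the type studied by Blanchet and Carlier \cite{BC16}, and the $L^1$ contraction principle of Jacobs, Kim and Tong \cite{JKT20} (see also \cite{LS25}). We prove the versions that we need. No result of \cite{BHNZ25} is used.

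\subsection{Organization}
Section~\ref{sec:back} collects background material. Section~\ref{sec:static} treats the static problem and Section~\ref{sec:dyn} the dynamic one. Section~\ref{sec:disc} discusses what remains open. The stability theorem behind these results is proved in Appendix~\ref{app:stab}, and supporting results are in Appendices~\ref{app:static} and~\ref{app:dyn}.

\section{Background, Notation and Assumptions}\label{sec:back}

\subsection{Notation}
We write $\Pac(\R^d)$ for the absolutely continuous probability measures, $\Pi(\mu,\nu)$ for the set of couplings, and $\gamma_Y$ for the second marginal of a plan $\gamma$. The symbol $\rightharpoonup$ denotes narrow convergence, and $\|\cdot\|_1$ is the total variation norm, normalized to be the $L^1$ norm on densities. Let $x_{i:j}=(x_i,\dots,x_j)$. Under $\mu$, the law of $x_{1:k}$ is $\mu^{1:k}$. Given $x_{1:k}=z$, the law of $x_{k+1:d}$ is $\mu_z$ and that of $x_{k+1}$ is $\mu_z^{k+1}$. Empty blocks of variables are ignored. We often use that $S_n\to S$ in $\mu$-measure if and only if $(\id,S_n)_\sharp\mu\rightharpoonup(\id,S)_\sharp\mu$ \cite[Lemma 5.4.1]{AGS08}.

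\subsection{Optimal Transport without Moments}
A convex function $u\colon\R^d\to\R\cup\{+\infty\}$ has an Alexandrov Hessian $D^2u$ at almost every interior point of its domain. All derivatives below are pointwise derivatives.

\begin{theorem}[McCann \cite{McC95}, {\cite[Section 4]{McC97}}]\label{thm:mccann}
Let $\mu,\nu\in\Pac(\R^d)$ have densities $f,g$. Exactly one plan in $\Pi(\mu,\nu)$ has cyclically monotone support. It equals $(\id,\nabla u)_\sharp\mu$ for a convex function $u$, and $f=g(\nabla u)\det D^2u$ holds $\mu$-a.e.
\end{theorem}

For any convex $u$, the gradient is injective on $\{\det D^2u>0\}$. The area formula \cite[Section 5.5]{AGS08} therefore gives
\begin{equation}\label{eq:area}
\int_{\operatorname{int}\operatorname{dom}u}\phi(\nabla u)\det D^2u\,dx\le\int\phi\,dy\qquad\text{for all Borel }\phi\ge0 .
\end{equation}

Let $A=\diag(a_1,\dots,a_d)$ with $a_i>0$. By Theorem~\ref{thm:mccann} there is a $\mu$-a.e.\ unique map $T=A^{-1}\nabla u$ with $u$ convex and $T_\sharp\mu=\nu$. We call it the \emph{$A$-monotone map}. For $A_\eps=\diag(1,\eps,\dots,\eps^{d-1})$, it induces the unique $c_\eps$-optimal plan whenever the optimal cost is finite \cite[Theorem 6.1.4]{AGS08}. Its \emph{symmetrized Jacobian} is the positive semidefinite matrix
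\[
M=A^{-1/2}D^2u\,A^{-1/2},\qquad M_{ij}=\sqrt{a_i/a_j}\;\partial_jT_i .
\]

\subsection{Triangular Maps and Assumptions}
Our only standing assumption is that $\mu,\nu\in\Pac(\R^d)$. Their densities are $f$ and $g$.

The KR map $T$ is defined recursively: $T_i(x_{1:i-1},\cdot)$ is the nondecreasing map from $\mu^i_{x_{1:i-1}}$ to $\nu^i_{T_{1:i-1}(x)}$. Each $T_{1:k}$ is Borel, is injective on a set of full measure, and sends $\mu^{1:k}$ to $\nu^{1:k}$. Put $\tau_i=\partial_iT_i$. Theorem~\ref{thm:mccann} in dimension one shows that the marginal densities satisfy
\begin{equation}\label{eq:krjac}
f^{1:k}=g^{1:k}(T_{1:k})\,\tau_1\cdots\tau_k\qquad\mu\text{-a.e.}
\end{equation}
The symmetrized Jacobian of a KR map is defined as $M=\diag(\tau_1,\dots,\tau_d)$. For a smooth KR map this is the limit of $A_\eps^{1/2}DT\,A_\eps^{-1/2}$. For both kinds of map,
\begin{equation}\label{eq:jac}
f=g(T)\det M\qquad\mu\text{-a.e.},
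\end{equation}
so $M$ is positive definite $\mu$-a.e.

\begin{definition}[First-order convergence]
Let each of $T_n,T$ be a monotone or KR map, with symmetrized Jacobians $M_n,M$, and let $T$ have source $\mu$. We say that $T_n\to T$ \emph{to first order} if $(T_n,M_n)\to(T,M)$ in $\mu$-measure.
\end{definition}

If $T_n$ is $A_{\eps_n}$-monotone and $T$ is a KR map, this includes $\partial_iT_{n,i}\to\partial_iT_i$ and $\partial_jT_{n,i}=o(\eps_n^{(j-i)/2})$ for $j>i$, in measure. If the source is $\mu$ and the targets lie in a fixed bounded set, it also gives $T_n\to T$ in $L^p(\mu)$ for all $p<\infty$.

\section{Knothe-Rosenblatt Maps under Arbitrary Scalings}\label{sec:static}

\subsection{Statement of Main Results}

\begin{definition}[Soft-constrained Kantorovich problem]
For $\eps\in(0,1]$ and $\lambda\in(0,\infty)$, the problem is to minimize
\begin{equation}\label{eq:soft}
\lambda\,\dkl(\gamma_Y\|\nu)+\int c_\eps\,d\gamma
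\end{equation}
over plans $\gamma$ with first marginal $\mu$.
\end{definition}

The minimum is finite if, for instance, $\mu$ has a second moment or $\dkl(\mu\|\nu)<\infty$. Even when it is infinite, the optimality condition singles out one map. The next result is proved in Appendix~\ref{app:static}.

\begin{proposition}[Well-posedness]\label{prop:well}
There is a $\mu$-a.e.\ unique Borel map $T=T_{\eps,\lambda}$ with the following property. Its image $\nu_{\eps,\lambda}=T_\sharp\mu$ has the form $h\nu$, and there are Borel sets $F,G$ with $\mu(F)=\nu(G)=1$, $T(F)\subset G$ and $0<h<\infty$ on $G$, such that
\begin{equation}\label{eq:E}
c_\eps(x,T(x))+\lambda\log h(T(x))\le c_\eps(x,y)+\lambda\log h(y)\qquad\text{for all }x\in F,\ y\in G .
\end{equation}
This map is $A_\eps$-monotone. If \eqref{eq:soft} is not identically $+\infty$, its unique minimizer is $(\id,T)_\sharp\mu$. If $\nu'_{\eps,\lambda}$ corresponds to another source $\mu'\in\Pac(\R^d)$ and the same $\nu$, then
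\begin{equation}\label{eq:contr}
\|\nu_{\eps,\lambda}-\nu'_{\eps,\lambda}\|_1\le\|\mu-\mu'\|_1 .
\end{equation}
\end{proposition}

For $\lambda=\infty$ we set $\nu_{\eps,\infty}=\nu$ and let $T_{\eps,\infty}$ be the $A_\eps$-monotone map from $\mu$ to $\nu$. In dimension one $\eps$ plays no role, and we write $\mathsf P_\kappa(\alpha|\beta)$ for the image obtained from source $\alpha$, target $\beta$ and penalty $\kappa\in(0,\infty]$. Thus $\mathsf P_\infty(\alpha|\beta)=\mathsf P_\kappa(\beta|\beta)=\beta$.

\begin{definition}[Scaling regimes]
Let $k\in\{0,\dots,d\}$ and $\kappa\in(0,\infty]$. A sequence $(\eps_n,\lambda_n)$ in $(0,1]\times(0,\infty]$ is in \emph{regime $(k,\kappa)$} if $\eps_n\to0$ and
\[
\lambda_n/\eps_n^{k-1}\to0\quad(\text{if }k\ge1),\qquad\lambda_n/\eps_n^{k}\to\kappa\quad(\text{if }k<d).
\]
When $\mu^{1:k}\ll\nu^{1:k}$, the associated target is $\sigma_{d,\kappa}=\mu$ for $k=d$, and otherwise
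\begin{equation}\label{eq:sigma}
\sigma_{k,\kappa}(dy)=\mu^{1:k}(dy_{1:k})\;\mathsf P_\kappa\big(\mu^{k+1}_{y_{1:k}}\,\big|\,\nu^{k+1}_{y_{1:k}}\big)(dy_{k+1})\;\nu_{y_{1:k+1}}(dy_{k+2:d}).
\end{equation}
\end{definition}

The middle kernel is measurable by Lemma~\ref{lem:meas}, and $\sigma_{k,\kappa}\ll\nu$. Every sequence with $\eps_n\to0$ has a subsequence in some regime: make each $\lambda_n/\eps_n^j$, $0\le j<d$, converge in $[0,\infty]$, and let $k$ count the zero limits. For $k=0$ the absolute continuity condition is empty. We put
\[
\nu_{0,\lambda}=\sigma_{0,\lambda}=\mathsf P_\lambda(\mu^1|\nu^1)(dy_1)\,\nu_{y_1}(dy_{2:d})
\]
and let $T_{0,\lambda}$ be the KR map from $\mu$ to $\nu_{0,\lambda}$. In particular $T_{0,\infty}=T_{\KR}$.

\begin{theorem}[All scalings]\label{thm:main}
Let $\mu,\nu\in\Pac(\R^d)$.
\begin{enumerate}
\item The map $(\eps,\lambda)\mapsto(\nu_{\eps,\lambda},T_{\eps,\lambda})$ is continuous on $[0,1]\times(0,\infty]$, for total variation in the first entry and first-order convergence in the second.
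\item For a sequence in regime $(k,\kappa)$, the following are equivalent:
\begin{enumerate}
\item $\mu^{1:k}\ll\nu^{1:k}$;
\item $\nu_{\eps_n,\lambda_n}$ converges in total variation;
\item $T_{\eps_n,\lambda_n}$ converges to first order to the KR map from $\mu$ to some measure in $\Pac(\R^d)$.
\end{enumerate}
When they hold, the limiting target in \textup{(b)} and \textup{(c)} is $\sigma_{k,\kappa}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Exact recovery threshold]\label{thm:exact}
Let $\mu\ne\nu$ be in $\Pac(\R^d)$, and let $m\in\{0,\dots,d-1\}$ be the largest integer with $\mu^{1:m}=\nu^{1:m}$. Let $(\eps_n,\lambda_n)\in(0,1]\times(0,\infty]$ with $\eps_n\to0$. The following are equivalent:
\begin{enumerate}
\item $\lambda_n/\eps_n^m\to\infty$;
\item $T_{\eps_n,\lambda_n}\to T_{\KR}$ to first order;
\item $(\id,T_{\eps_n,\lambda_n})_\sharp\mu\rightharpoonup(\id,T_{\KR})_\sharp\mu$.
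\end{enumerate}
\end{theorem}

\begin{rem}[Second moments can be lost]\label{rem:moments}
Convergence in measure cannot be replaced by convergence in $L^2(\mu)$, even when both measures have second moments. In $\R^2$ take
\[
\mu=N(e_1,I),\qquad\nu^1=N(0,1),\qquad\nu_{y_1}=N\big(0,\,e^{y_1^2/2}/(1+y_1^2)\big).
\]
Let $b=2/(2+\lambda)$. The translation $x_1\mapsto x_1-\lambda b/2$ and the density $h=e^{by_1-b^2/2}$ satisfy \eqref{eq:E} in dimension one, so $\mathsf P_\lambda(\mu^1|\nu^1)=N(b,1)$. Hence $\int y_2^2\,d\nu_{0,\lambda}$ is a positive multiple of $\int e^{bs}(1+s^2)^{-1}ds=\infty$. By Fatou's lemma, $\|T_{\eps,\lambda}\|_{L^2(\mu)}\to\infty$ as $\eps\to0$ for every finite $\lambda$, and therefore also along some sequence tending to $(0,\infty)$.
\end{rem}

\subsection{Convergence to the perturbed Knothe-Rosenblatt maps}

The main tool is a stability theorem. By Scheff\'e's lemma it contains \cite[Theorem 3.4]{BHNZ25}, which assumes uniformly compact supports and does not address derivatives.

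\begin{theorem}[From monotone maps to KR, to first order]\label{thm:stab}
Let $\mu_n,\nu_n,\mu,\nu\in\Pac(\R^d)$ with $\|\mu_n-\mu\|_1+\|\nu_n-\nu\|_1\to0$. Let $T_n$ be the $A_n$-monotone map from $\mu_n$ to $\nu_n$, where $A_n=\diag(a_{n,1},\dots,a_{n,d})$.
\begin{enumerate}
\item If $a_{n,i+1}/a_{n,i}\to0$ for all $i<d$, then $T_n$ converges to first order to the KR map from $\mu$ to $\nu$.
\item If $A_n\to A$ with $A$ positive definite, then $T_n$ converges to first order to the $A$-monotone map from $\mu$ to $\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
For (1), suppose that the first $k$ components converge. Fischer's inequality bounds $\det M_n$ by the product of the first $k$ diagonal entries and the determinant of the remaining block. After normalization and truncation, each of these $k+1$ factors has mean at most $1+o(1)$, while the Jacobian equation makes their product at least $1-o(1)$. So every factor tends to $1$. For the last factor, this says that $T_n$ nearly transports the correct conditional laws on each slice $\{x_{1:k}=z\}$. Monotonicity on the slice then identifies component $k+1$. The complete proof is in Appendix~\ref{app:stab}.
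\end{proof}

To apply the theorem we need strong convergence of the targets.

\begin{proposition}[Convergence of the targets]\label{prop:targets}
We have $\|\nu_{\eps_n,\lambda_n}-\sigma\|_1\to0$ in each of the following cases:
\begin{enumerate}
\item[(I)] the sequence is in regime $(k,\kappa)$, $\mu^{1:k}\ll\nu^{1:k}$, and $\sigma=\sigma_{k,\kappa}$;
\item[(II)] $(\eps_n,\lambda_n)\to(\eps,\lambda)$ in $(0,1]\times(0,\infty]$, and $\sigma=\nu_{\eps,\lambda}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\nu_n=\nu_{\eps_n,\lambda_n}$, and put $k=0$ in case (II). If $\lambda_n=\infty$ infinitely often, then $\sigma=\nu=\nu_n$ for those $n$. So we may assume $\lambda_n<\infty$. The weights $w_{n,i}=\eps_n^{i-1}/\lambda_n$ have limits $w_i$, which are infinite exactly for $i\le k$.

\emph{Step 1: reduction to a bounded source.} Let $B_R$ be the closed centered ball of radius $R$ in $\R^{d-k}$. Let $\hat\mu$ be $\mu$ conditioned on the event
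\[
|x|\le R,\qquad\frac{d\mu^{1:k}}{d\nu^{1:k}}(x_{1:k})\le R,\qquad\nu_{x_{1:k}}(B_R)\ge\tfrac12 .
\]
Then $\|\hat\mu-\mu\|_1\to0$ as $R\to\infty$. By \eqref{eq:contr}, replacing $\mu$ by $\hat\mu$ changes each $\nu_n$ by at most $\|\hat\mu-\mu\|_1$. The same is true of $\sigma$ in case (II). In case (I), the one-dimensional form of \eqref{eq:contr} shows that $\sigma$ changes by at most
\[
\|\hat\mu^{1:k}-\mu^{1:k}\|_1+\int\|\hat\mu_z^{k+1}-\mu_z^{k+1}\|_1\,d\hat\mu^{1:k}(z)\le3\|\hat\mu-\mu\|_1 .
\]
We may therefore assume that $\mu$ has bounded support, that $\mu^{1:k}\le C\nu^{1:k}$, and that $\nu_z(B_R)\ge\frac12$ for $\mu^{1:k}$-a.e.\ $z$. Let $\bar\nu_z$ be $\nu_z$ conditioned on $B_R$.

\emph{Step 2: the limit problem.} On plans with first marginal $\mu$, let
\[
J_n(\gamma)=\dkl(\gamma_Y\|\nu)+\sum_iw_{n,i}\int(x_i-y_i)^2\,d\gamma .
\]
Define $J$ in the same way with the weights $w_i$ and the convention $0\cdot\infty=\infty\cdot0=0$. All these functionals are finite at the plan that keeps $z=x_{1:k}$ and draws $y_{k+1:d}$ from $\bar\nu_z$. In particular $J_n$ is minimized by the plan $\gamma_n$ of $T_{\eps_n,\lambda_n}$.

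We claim that $J$ has a minimizer and that every minimizer has second marginal $\sigma$. In case (II) this follows from Proposition~\ref{prop:well} if $\lambda<\infty$, and is clear if $\lambda=\infty$. In case (I), $J(\gamma)<\infty$ forces $y_{1:k}=x_{1:k}$, which settles $k=d$. For $k<d$, put $\rho=\gamma_Y$ and disintegrate $\gamma$ over $z=x_{1:k}$. The chain rule for relative entropy gives
\begin{align*}
J(\gamma)={}&\dkl(\mu^{1:k}\|\nu^{1:k})+\int\dkl(\rho_{y_{1:k+1}}\|\nu_{y_{1:k+1}})\,d\rho\\
&+\int\Big[\dkl(\rho_z^{k+1}\|\nu_z^{k+1})+\frac1\kappa\int(x_{k+1}-y_{k+1})^2\,d\gamma_z\Big]d\mu^{1:k}(z).
\end{align*}
The second term vanishes only if $\rho$ has the same conditionals as $\nu$ given $y_{1:k+1}$. The bracket is a one-dimensional soft-constrained objective, and is minimal only if $\rho^{k+1}_z=\mathsf P_\kappa(\mu_z^{k+1}|\nu_z^{k+1})$. The KR plan from $\mu$ to $\sigma$ minimizes both at once. This proves the claim.

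\emph{Step 3: upper bound.} Let $\gamma^*$ minimize $J$, and write $\sigma=h\nu$. Form $\gamma^L$ from $\gamma^*$ by redrawing $y_{k+1:d}$ from $\bar\nu_{y_{1:k}}$ whenever $|y_{k+1:d}|>L$. This plan has bounded support and satisfies $y_{1:k}=x_{1:k}$, so $J_n(\gamma^L)\to J(\gamma^L)$. The density of $\gamma^L_Y$ with respect to $\nu$ is at most $h+2C$ and tends pointwise to $h$ as $L\to\infty$. The entropies thus converge by dominated convergence. Redrawing increases the transport part of $J$ by at most a constant times $\sigma(|y_{k+1:d}|>L)$. Hence
\begin{equation}\label{eq:limsup}
\limsup_nJ_n(\gamma_n)\le\min J .
\end{equation}

\emph{Step 4: strong convergence.} By \eqref{eq:limsup}, $\dkl(\nu_n\|\nu)$ is bounded, so $(\gamma_n)$ is tight. Suppose $\gamma_n\rightharpoonup\gamma$ along a subsequence. Each term of $J(\gamma)$ is at most the lower limit of the corresponding term of $J_n(\gamma_n)$. By \eqref{eq:limsup}, $\gamma$ minimizes $J$ and each term converges. Thus $\nu_n\rightharpoonup\sigma$ and $\dkl(\nu_n\|\nu)\to\dkl(\sigma\|\nu)<\infty$ along the whole sequence. Put $\zeta_n=(\nu_n+\sigma)/2$. Pinsker's inequality and the parallelogram identity, used as in \cite{Csi75}, give
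\begin{align*}
\tfrac14\|\nu_n-\sigma\|_1^2&\le\dkl(\nu_n\|\zeta_n)+\dkl(\sigma\|\zeta_n)\\
&=\dkl(\nu_n\|\nu)+\dkl(\sigma\|\nu)-2\dkl(\zeta_n\|\nu).
\end{align*}
Since $\zeta_n\rightharpoonup\sigma$, lower semicontinuity shows that the right side has upper limit at most $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\nu_n=\nu_{\eps_n,\lambda_n}$ and $T_n=T_{\eps_n,\lambda_n}$.

(1) For convergent sequences with $\eps_n>0$, combine Proposition~\ref{prop:targets} with Theorem~\ref{thm:stab}. Note that a sequence tending to $(0,\lambda)$ is in regime $(0,\lambda)$. Both modes of convergence are metrizable. A term with $\eps_n=0$ can therefore be replaced by one with $0<\eps_n<1/n$ at the price of an error at most $1/n$, and continuity follows.

(2) Proposition~\ref{prop:targets} gives (a)$\Rightarrow$(b) and identifies the limit. Theorem~\ref{thm:stab} gives (b)$\Rightarrow$(c). Equation \eqref{eq:jac} and Lemma~\ref{lem:comp} give (c)$\Rightarrow$(b).

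It remains to prove (b)$\Rightarrow$(a) for $k\ge1$. Let $\nu_n=h_n\nu\to\rho=h\nu$, and pass to a subsequence with $h_n\to h$ a.e.\ on $\{g>0\}$. Fix $i\le k$, so that $\lambda_n/\eps_n^{i-1}\to0$. For $s>0$ let
\[
N_s=\{y:g(y+se_i)>0\text{ and }g(y-se_i)>0\}.
\]
The density of $\rho$ vanishes where $g$ does, and translations are continuous in $L^1$. Hence $\rho(N_s)\to1$ as $s\to0$. For $\mu$-a.e.\ $x$ with $y=T_n(x)\in N_s$, both points $y\pm se_i$ are admissible in \eqref{eq:E}. This yields
\[
2s|x_i-y_i|\le s^2+b_n(y),\qquad b_n(y)=\frac{\lambda_n}{\eps_n^{i-1}}\max_\pm\Big(\log\frac{h_n(y\pm se_i)}{h_n(y)}\Big)_+ .
\]
We have $b_n\to0$ $\rho$-a.e.\ on $N_s$. Since $\|\nu_n-\rho\|_1\to0$, it follows that
\[
\limsup_n\mu(|x_i-T_{n,i}|>s)\le1-\rho(N_s).
\]
Letting $s\to0$ shows that $T_{n,i}\to x_i$ in measure for each $i\le k$. Therefore $\mu^{1:k}=\rho^{1:k}\ll\nu^{1:k}$.
\end{proof}

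\subsection{Recovery of the exact Knothe-Rosenblatt map}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Write $T_n=T_{\eps_n,\lambda_n}$ and $(T_n)_\sharp\mu=h_n\nu$. Assume (1). Every subsequence has a further subsequence in a regime $(k,\kappa)$ with either $k<m$ or $(k,\kappa)=(m,\infty)$. In both cases $\mu^{1:k}=\nu^{1:k}$ and $\sigma_{k,\kappa}=\nu$. Theorem~\ref{thm:main} gives (2), and (2) implies (3).

Now assume (3), so that $T_n\to T_{\KR}$ in measure. Suppose that $\lambda_n/\eps_n^m\to\kappa<\infty$ along a subsequence. Put $\alpha_z=\mu_z^{m+1}$ and $\beta_z=\nu_z^{m+1}$. The first $m$ components of $T_{\KR}$ are the identity, and the next is the nondecreasing map $t_z$ from $\alpha_z$ to $\beta_z$. We claim that for $\mu^{1:m}$-a.e.\ $z$,
\begin{equation}\label{eq:nearest}
|s-t_z(s)|\le|s-r|\qquad\text{for $\alpha_z\otimes\beta_z$-a.e. }(s,r).
\end{equation}

If $\kappa>0$, the subsequence is in regime $(m,\kappa)$, so $\sigma_{m,\kappa}=\nu$ by Theorem~\ref{thm:main}. Then $\mathsf P_\kappa(\alpha_z|\beta_z)=\beta_z$, and \eqref{eq:nearest} is the one-dimensional condition \eqref{eq:E} with $h=1$.

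If $\kappa=0$, let $X\sim\mu$, put $Y_{1:m}=X_{1:m}$, and given $X$ draw $Y_{m+1:d}$ from $\nu_{X_{1:m}}$. Then $Y\sim\nu$, so \eqref{eq:E} holds at $(X,Y)$ almost surely. Divide it by $\eps_n^m$ and drop nonnegative terms on the left:
\[
(X_{m+1}-T_{n,m+1}(X))^2\le(X_{m+1}-Y_{m+1})^2+\eps_n|X-Y|^2+\frac{\lambda_n}{\eps_n^m}\log\frac{h_n(Y)}{h_n(T_n(X))}.
\]
Both $h_n(Y)$ and $1/h_n(T_n(X))$ have mean $1$. So the positive part of the last term tends to zero in probability, and \eqref{eq:nearest} follows.

By \eqref{eq:nearest}, for $\alpha_z$-a.e.\ $s$ the point $t_z(s)$ is a nearest point to $s$ in $\supp\beta_z$. If it differs from $s$, it is an endpoint of a component of $\R\setminus\supp\beta_z$. These endpoints form a countable, hence $\beta_z$-null, set. Thus $t_z=\id$ a.e.\ and $\alpha_z=\beta_z$. This contradicts the maximality of $m$.
\end{proof}

\section{Knothe-Rosenblatt Velocity Fields under Soft Constraints}\label{sec:dyn}

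We now pass from maps to flows.

\begin{definition}[Soft-constrained Benamou-Brenier problem]
Consider narrowly continuous curves of probability measures $(\rho_t)_{t\in[0,1]}$ and Borel fields $v$ such that $\rho_0=\mu$ and $\partial_t\rho+\operatorname{div}(\rho v)=0$ in distributions. The problem is to minimize
\begin{equation}\label{eq:bb}
\lambda\,\dkl(\rho_1\|\nu)+\int_0^1\!\!\int\|v_t\|_\eps^2\,d\rho_t\,dt .
\end{equation}
For $\lambda=\infty$, the first term stands for the constraint $\rho_1=\nu$.
\end{definition}

Let $T$ be a monotone or KR map from $\mu$ to a measure in $\Pac(\R^d)$, with symmetrized Jacobian $M$. Its \emph{interpolation} $(\rho,v,N)$ is defined by $X_t=(1-t)\id+tT$ and
\begin{equation}\label{eq:interp}
\rho_t=(X_t)_\sharp\mu,\qquad v_t\circ X_t=T-\id,\qquad N_t\circ X_t=(M-I)\big((1-t)I+tM\big)^{-1}.
\end{equation}
The fields are well defined $\rho_t$-a.e.\ by Lemma~\ref{lem:interp}, and we extend them by zero. The matrix $N_t$ is the chain-rule expression for the symmetrized Jacobian of $v_t$. If $T$ is a KR map, the $i$-th component of $v_t$ depends only on the first $i$ variables, $\rho_t$-a.e. By Lemma~\ref{lem:bb}, the pair $(\rho,v)$ built from $T_{\eps,\lambda}$ is the unique minimizer of \eqref{eq:bb} whenever the minimum is finite.

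\begin{theorem}[Convergence to triangular velocity fields]\label{thm:dyn}
Let $\mu,\nu\in\Pac(\R^d)$, and suppose that one of the following holds:
\begin{enumerate}
\item $(\eps_n,\lambda_n)\to(\eps,\lambda)$ in $[0,1]\times(0,\infty]$, and $T=T_{\eps,\lambda}$;
\item $(\eps_n,\lambda_n)$ is in regime $(k,\kappa)$, $\mu^{1:k}\ll\nu^{1:k}$, and $T$ is the KR map from $\mu$ to $\sigma_{k,\kappa}$.
\end{enumerate}
Let $(\rho^n,v^n,N^n)$ and $(\rho,v,N)$ be the interpolations of $T_{\eps_n,\lambda_n}$ and $T$. Then
\[
\sup_{t\in[0,1]}\Big(\|\rho^n_t-\rho_t\|_1+\int\min\big\{|v_t^n-v_t|+|N_t^n-N_t|,\,1\big\}\,d\rho_t\Big)\longrightarrow0 .
\]
In particular the limits $\eps\to0$ and $\lambda\to\infty$ commute in \eqref{eq:bb}. Both iterated limits and the joint limit equal the interpolation of $T_{\KR}$. If $\mu$ and $\nu$ have bounded support, then also $\sup_t\|v^n_t-v_t\|_{L^p(\rho_t)}\to0$ for all $p<\infty$.
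\end{theorem}

\begin{proof}
By compactness of $[0,1]$, it suffices to show that the expression in parentheses tends to zero along any subsequence and any times $t_n\to t$. By Theorem~\ref{thm:main}, $T_n=T_{\eps_n,\lambda_n}\to T$ to first order. So the maps $S_n=(1-t_n)\id+t_nT_n$ tend to $X_t$ in $\mu$-measure. Identifying measures with their densities, Lemma~\ref{lem:interp} gives
\[
\rho^n_{t_n}(S_n)=\frac{f}{\det((1-t_n)I+t_nM_n)}\longrightarrow\frac{f}{\det((1-t)I+tM)}=\rho_t(X_t)
\]
in $\mu$-measure. By Lemma~\ref{lem:comp}, $\|\rho^n_{t_n}-\rho_t\|_1\to0$. By \eqref{eq:interp}, $(v^n_{t_n},N^n_{t_n})\circ S_n\to(v_t,N_t)\circ X_t$ in $\mu$-measure. The last part of Lemma~\ref{lem:comp} then gives $(v^n_{t_n},N^n_{t_n})\to(v_t,N_t)$ in $\rho_t$-measure.

The same argument for the constant sequence $T$ shows that $(\rho_{t_n},v_{t_n},N_{t_n})$ has the same limit. The triangle inequality proves the main assertion. For bounded supports the velocities are uniformly bounded, which gives the $L^p$ statement.
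\end{proof}

Along a subsequence for which the suprema are summable, we also get $v^n_t\to v_t$ $\rho_t$-a.e., for every $t$.

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:exact} gives a rule for coupling the parameters: the penalty must dominate the weight of the first coordinate that has to move, and nothing more is required. Formula \eqref{eq:sigma} describes the bias when this rule is violated. For fixed $\lambda$, only the first marginal is biased in the limit, and the conditionals of $\nu$ given $y_1$ are exact. Theorem~\ref{thm:stab} does not involve the penalty, so it applies to any other relaxation whose marginals are absolutely continuous and converge in total variation.

Three questions are not addressed here. We prove no rate of convergence. When $\mu^{1:k}\not\ll\nu^{1:k}$, we exclude convergence of the targets in total variation but do not describe their narrow limits. Finally, our method needs densities, whereas the hard-constraint theorem of \cite{CGS10} also covers some singular measures.

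\appendix

\section{Proof of Theorem~\ref{thm:stab}}\label{app:stab}

We begin with three lemmas. Convergence in measure refers to $\mu$ unless stated otherwise.

\begin{lemma}[Compositions]\label{lem:comp}
Let $\|\mu_n-\mu\|_1\to0$ and $S_n\to S$ in measure. Suppose that $(S_n)_\sharp\mu_n$ and $S_\sharp\mu$ have densities $p_n$ and $p$. Then $p_n\to p$ in $L^1$ if and only if $p_n(S_n)\to p(S)$ in measure. In that case, for finite Borel functions $b_n,b$, we have $b_n\to b$ in $p\,dy$-measure if and only if $b_n(S_n)\to b(S)$ in measure.
\end{lemma}

\begin{proof}
Under either condition on $p_n$, we have $\lim_{L\to\infty}\limsup_n\int_{\{p_n>L\}}p_n=0$. For a Borel set $B$,
\[
\mu(S_n\in B)\le L|B|+\int_{\{p_n>L\}}p_n+\|\mu_n-\mu\|_1 .
\]
By Lusin's theorem, a finite Borel function $b$ agrees with a continuous function outside a set of arbitrarily small Lebesgue measure. Hence $b(S_n)\to b(S)$ in measure for every such $b$.

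If $p_n(S_n)\to p(S)$, take $b=p$ and recall that $p(S)>0$ a.e. This gives
\[
\tfrac12\|p_n-p\|_1=\int\big(1-p(S_n)/p_n(S_n)\big)_+\,d\mu_n\to0 .
\]
If $p_n\to p$ in $L^1$, the assertion about $b_n$ follows from
\[
\int\min\{|b_n-b|,1\}\,p_n\,dy=\int\min\{|b_n(S_n)-b(S_n)|,1\}\,d\mu_n .
\]
Taking $b_n=p_n$ and $b=p$ gives the remaining implication.
\end{proof}

\begin{lemma}[Derivatives of monotone functions]\label{lem:line}
Let $e$ be a unit vector. Let $t_n,t$ be real Borel functions, each defined on a Borel set that meets every line parallel to $e$ in an interval, and nondecreasing in direction $e$. Suppose that at $\mu$-a.e.\ point $t$ is defined, $t_n$ is defined for large $n$, $t_n\to t$, and $\partial_et>0$. Let $q_n\ge0$ vanish where $t_n$ is undefined and satisfy $q_n\partial_et\le\partial_et_n$ $\mu$-a.e.\ elsewhere. If $q_n\to q$ weakly in $L^2(\mu)$, then $q\le1$ $\mu$-a.e.
\end{lemma}

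\begin{proof}
By Mazur's lemma, there are finite convex combinations $\tilde q_n$ of $\{q_j\}_{j\ge n}$ that converge to $q$ $\mu$-a.e. Let $\tilde t_n$ be the same combinations of the $t_j$. Let $E$ be a Borel set of full $\mu$-measure on which all the a.e.\ statements hold. Parametrize a line parallel to $e$ by arclength, and take points $a<b$ of $E$ on it. For large $n$, monotonicity gives
\[
\int_a^b\mathbf 1_E\,\tilde q_n\,\partial_et\le\tilde t_n(b)-\tilde t_n(a).
\]
By Fatou's lemma, $\int_a^b\mathbf 1_E\,q\,\partial_et\le t(b)-t(a)$. Divide by $b-a$ and let $b\downarrow a$ within $E$. Lebesgue's differentiation theorem gives $q\,\partial_et\le\partial_et$ at a.e.\ point of $E$ on the line. Fubini's theorem and $\mu\ll dx$ finish the proof.
\end{proof}

\begin{lemma}[Equality of means]\label{lem:amgm}
Let $R_n$ be Borel fields of positive semidefinite $p\times p$ matrices. Suppose that $(1-\det R_n)_+\to0$ in measure, and that $\limsup_n\int\min\{\tr R_n,L\}\,d\mu\le p$ for every $L$. Then $R_n\to I$ in measure.
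\end{lemma}

\begin{proof}
The laws of $R_n$ are tight by Markov's inequality. Any limit in law $R$ satisfies $\det R\ge1$ a.s.\ and $\mathbb E\tr R\le p$. By the arithmetic-geometric mean inequality, $\det R\ge1$ implies $\tr R\ge p$, with equality only for $R=I$. So $R=I$ a.s.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Let $f_n,g_n$ be the densities of $\mu_n,\nu_n$, and write $T_n=A_n^{-1}\nabla u_n$. Let $\Omega_n$ be the set of interior points of $\operatorname{dom}u_n$ at which $u_n$ is twice differentiable. Set $T_n=0$ and $M_n=0$ off $\Omega_n$. This convention is harmless because $\mu(\Omega_n)\to1$.

Convergence in measure is metrizable, so we may pass to subsequences freely. We assume $\sum_n\|\mu_n-\mu\|_1<\infty$. By the Borel-Cantelli lemma, $\mu$-a.e.\ $x$ satisfies, for all large $n$,
\begin{equation}\label{eq:jacn}
x\in\Omega_n,\qquad 0<f_n(x)=g_n(T_n(x))\det M_n(x).
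\end{equation}
Also $f_n/f\to1$ in measure.

For (1), let $T$ be the KR map and $\tau_i=\partial_iT_i$. We prove by induction on $k$ that
\begin{equation}\label{eq:Hk}
T_{n,1:k}\to T_{1:k}\quad\text{in measure}.
\end{equation}
For $k=0$ there is nothing to prove. Write $x=(z,x'')\in\R^k\times\R^{d-k}$, and set
\[
T_n''=T_{n,k+1:d},\qquad S_n(x)=(T_{1:k}(z),T_n''(x)).
\]
Let $M_n''$ be the lower right $(d-k)\times(d-k)$ block of $M_n$, with $\det M_n''=1$ if $k=d$.

\medskip\noindent\textbf{The determinant argument.}
Assume \eqref{eq:Hk} for some $0\le k\le d$. We show that
\begin{equation}\label{eq:key}
M_{n,ii}\to\tau_i\ \text{ in measure for }i\le k,\qquad\|(S_n)_\sharp\mu-\nu\|_1\to0 .
\end{equation}
For $k=0$ this follows from the hypotheses, since $S_n=T_n$. Let $k\ge1$, and assume that the convergence in \eqref{eq:Hk} holds $\mu$-a.e.

Choose continuous, compactly supported probability densities $\tilde g_n\to g$ in $L^1$. Each is uniformly continuous and $|S_n-T_n|\to0$ in measure. By repeating each $\tilde g_n$ sufficiently often, we can thus arrange that $\tilde g_n(S_n)-\tilde g_n(T_n)\to0$ in measure. Moreover,
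\[
\int\Big|\frac{\tilde g_n(T_n)}{g_n(T_n)}-1\Big|\,d\mu_n\le\|\tilde g_n-g_n\|_1\to0,\qquad
\limsup_n\mu_n\big(g_n(T_n)<\delta\big)\le\int\min\{g,\delta\}\,dy .
\]
The last integral tends to zero with $\delta$. It follows that
\begin{equation}\label{eq:ratio}
\tilde g_n(S_n)/g_n(T_n)\to1\quad\text{in measure}.
\end{equation}

Define the following functions on $\Omega_n$, and set them to zero elsewhere:
\[
r_{n,i}=\frac{M_{n,ii}}{\tau_i}\quad(1\le i\le k),\qquad r_{n,0}=\frac{\tau_1\cdots\tau_k\;\tilde g_n(S_n)\det M_n''}{f}.
\]
Fischer's inequality gives $\det M_n\le M_{n,11}\cdots M_{n,kk}\det M_n''$. Hence, wherever \eqref{eq:jacn} holds,
\begin{equation}\label{eq:prod}
\prod_{i=0}^kr_{n,i}\ge\frac{\tilde g_n(S_n)}{g_n(T_n)}\cdot\frac{f_n}{f},
\end{equation}
and the right side tends to $1$ in measure by \eqref{eq:ratio}.

Next we bound the mean of each factor. For $1\le i\le k$, let $t_n$ be the right partial derivative of $u_n/a_{n,i}$ in direction $e_i$, on the interior of $\operatorname{dom}u_n$. On $\Omega_n$ we have $t_n=T_{n,i}$ and $\partial_it_n=M_{n,ii}$. Apply Lemma~\ref{lem:line} with $t=T_i$ to any weakly convergent subsequence of $q_n=\min\{r_{n,i},L\}$. This gives
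\begin{equation}\label{eq:meani}
\limsup_n\int\min\{r_{n,i},L\}\,d\mu\le1\qquad\text{for every }L.
\end{equation}

For fixed $z$, the map $T_n''(z,\cdot)$ is a positive diagonal matrix times the gradient of the convex function $u_n(z,\cdot)$. Its Jacobian determinant is $\det M_n''$. We apply \eqref{eq:area} on each slice, and then \eqref{eq:krjac}. For Borel $\phi\ge0$ we obtain
\begin{equation}\label{eq:mean0}
\begin{aligned}
\int\phi(S_n)\,r_{n,0}\,d\mu
&\le\int_{\{f^{1:k}>0\}}(\tau_1\cdots\tau_k)(z)\int(\phi\tilde g_n)(T_{1:k}(z),y'')\,dy''\,dz\\
&=\int\frac{\int(\phi\tilde g_n)(T_{1:k}(z),y'')\,dy''}{g^{1:k}(T_{1:k}(z))}\,d\mu^{1:k}(z)\le\int\phi\,\tilde g_n\,dy .
\end{aligned}
\end{equation}
The last step uses $(T_{1:k})_\sharp\mu^{1:k}=\nu^{1:k}$. In particular $\int r_{n,0}\,d\mu\le1$.

By \eqref{eq:prod}--\eqref{eq:mean0}, Lemma~\ref{lem:amgm} applies to $\diag(r_{n,0},\dots,r_{n,k})$. So every $r_{n,i}$ tends to $1$ in measure, which proves the first half of \eqref{eq:key}. For a Borel set $B$, \eqref{eq:mean0} gives
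\[
\mu(S_n\in B)-\nu(B)\le\|\tilde g_n-g\|_1+\int(1-r_{n,0})_+\,d\mu .
\]
The right side does not depend on $B$ and tends to zero. This proves the second half.

\medskip\noindent\textbf{Inductive step: the next component.}
Let $k<d$. Since $T_{1:k}$ is essentially injective and sends $\mu^{1:k}$ to $\nu^{1:k}$,
\[
\|(S_n)_\sharp\mu-\nu\|_1=\int\big\|T_n''(z,\cdot)_\sharp\mu_z-\nu_{T_{1:k}(z)}\big\|_1\,d\mu^{1:k}(z).
\]
Along a subsequence, for $\mu^{1:k}$-a.e.\ $z$, the integrand tends to zero and $\mu_z\{x'':(z,x'')\in\Omega_n\}\to1$. Fix such a $z$. The plans $(\id,T_n''(z,\cdot))_\sharp\mu_z$ are tight, and any cluster point $\eta$ lies in $\Pi(\mu_z,\nu_{T_{1:k}(z)})$.

For $x,\bar x\in\Omega_n$ with $x_{1:k}=\bar x_{1:k}=z$, convexity of $u_n$ gives
\[
\sum_{i>k}\frac{a_{n,i}}{a_{n,k+1}}(x_i-\bar x_i)\big(T_{n,i}(x)-T_{n,i}(\bar x)\big)\ge0 .
\]
Along the subsequence defining $\eta$, every point of $\supp\eta$ is a limit of points $(x'',T_n''(z,x''))$ with $(z,x'')\in\Omega_n$. Therefore $(x_{k+1}-\bar x_{k+1})(y_{k+1}-\bar y_{k+1})\ge0$ for any two points of $\supp\eta$. So the law of $(x_{k+1},y_{k+1})$ under $\eta$ is the monotone coupling of $\mu_z^{k+1}$ and $\nu^{k+1}_{T_{1:k}(z)}$. In other words, $y_{k+1}=T_{k+1}(z,x_{k+1})$ $\eta$-a.s.

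This holds for every cluster point, so $T_{n,k+1}(z,\cdot)\to T_{k+1}(z,\cdot)$ in $\mu_z$-measure. Integrating in $z$ gives \eqref{eq:Hk} for $k+1$.

\medskip\noindent\textbf{Off-diagonal entries.}
We now have $T_n\to T$ in measure, and \eqref{eq:key} with $k=d$ gives $M_{n,ii}\to\tau_i$ for all $i$. By Lemma~\ref{lem:comp}, $g_n(T_n)\to g(T)$. Hence $\det M_n\to\tau_1\cdots\tau_d$ by \eqref{eq:jacn} and \eqref{eq:jac}. For $i\ne j$, Fischer's inequality with the block $\{i,j\}$ yields
\[
M_{n,ij}^2\prod_{l\ne i,j}M_{n,ll}\le\prod_lM_{n,ll}-\det M_n\longrightarrow0
\]
in measure. Thus $M_{n,ij}\to0$, and (1) is proved.

\medskip\noindent\textbf{Nondegenerate weights.}
For (2), write $T=A^{-1}\nabla u$. Any cluster point of the tight sequence $(\id,\nabla u_n)_\sharp\mu_n$ has cyclically monotone support and marginals $\mu$ and $A_\sharp\nu$. By Theorem~\ref{thm:mccann} it equals $(\id,\nabla u)_\sharp\mu$. So $\nabla u_n\to\nabla u$ and $T_n\to T$ in measure, and we may assume that they converge $\mu$-a.e.

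Put $H=D^2u$ and $R_n=H^{-1/2}D^2u_nH^{-1/2}$, with $R_n=0$ off $\Omega_n$. Lemma~\ref{lem:comp}, \eqref{eq:jacn} and \eqref{eq:jac} give $\det R_n\to1$ in measure. Fix $L$, and let $B$ be a weak $L^2(\mu)$ cluster point of the bounded fields $B_n=\min\{1,L/\tr R_n\}R_n$. For a unit vector $e$, put $\xi=H^{1/2}e/|H^{1/2}e|$. On $\Omega_n$,
\[
\xi\cdot B_n\xi\le\frac{e\cdot D^2u_n\,e}{e\cdot He}.
\]
Lemma~\ref{lem:line}, applied to the right derivatives of $u_n$ and $u$ in direction $e$, gives $\xi\cdot B\xi\le1$ a.e. Using a countable dense set of directions, we get $B\le I$. Since $\tr B_n=\min\{\tr R_n,L\}$, Lemma~\ref{lem:amgm} gives $R_n\to I$. Hence $M_n\to M$ in measure.
\end{proof}

\section{Supporting results for Section~\ref{sec:static}}\label{app:static}

\begin{proof}[Proof of Proposition~\ref{prop:well}]
Write $c=c_\eps$ and $A=A_\eps$.

\emph{Step 1: minimizers satisfy \eqref{eq:E}.} Suppose that \eqref{eq:soft} is not identically $+\infty$. Sublevel sets of $\dkl(\cdot\|\nu)$ are tight and both terms are lower semicontinuous, so a minimizer $\gamma$ exists. Write $\gamma_Y=h\nu$ with $h$ finite and Borel.

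Let $(\hat x,\hat y,s)$, with $s>0$, lie in the support of the law of $(x,y,h(y))$ under $\gamma$. Let $(\check y,r)$ lie in the support $\Sigma$ of the law of $(y,h(y))$ under $\nu$. For $0<\delta<s/2$, let $\bar\gamma$ and $\bar\nu$ be $\gamma$ and $\nu$ conditioned on these variables being within $\delta$ of the respective points. Let $\bar\mu$ be the first marginal of $\bar\gamma$. For small $t>0$, the plan $\gamma+t(\bar\mu\otimes\bar\nu-\bar\gamma)$ is admissible. Its second marginal is $h_t\nu$, where
\[
h_t=h+t(b_1-b_2),\qquad b_1=d\bar\nu/d\nu,\qquad b_2=d\bar\gamma_Y/d\nu .
\]
The functions $b_1,b_2$ are bounded. So for small $t$ we have $0<h_t\le r+2\delta$ on $\{b_1>0\}$ and $h_t\ge s-2\delta$ on $\{b_2>0\}$. Where $h_t\ne h$, convexity gives $h_t\log h_t-h\log h\le(1+\log h_t)(h_t-h)$. Minimality of $\gamma$ now yields
\[
0\le\int c\,d(\bar\mu\otimes\bar\nu-\bar\gamma)+\lambda\log\frac{r+2\delta}{s-2\delta}.
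\]
Letting $\delta\to0$ shows that $r>0$ and $c(\hat x,\hat y)+\lambda\log s\le c(\hat x,\check y)+\lambda\log r$.

Put $G=\{y:(y,h(y))\in\Sigma\}$, so that $\nu(G)=1$. We have shown that for $\gamma$-a.e.\ $(x,y)$, the point $y$ lies in $G$ and minimizes $c(x,\cdot)+\lambda\log h$ over $G$. For any such pair, $Ay$ is a subgradient at $x$ of the convex function
\[
u(x)=\sup_{y\in G}\Big\{x\cdot Ay-\tfrac12y\cdot Ay-\tfrac\lambda2\log h(y)\Big\}.
\]
Since $\mu\ll dx$, $u$ is differentiable $\mu$-a.e. So $\gamma$ is induced by $T=A^{-1}\nabla u$, and \eqref{eq:E} holds. The same formula for $u$ shows that every solution of \eqref{eq:E} is $A$-monotone.

\emph{Step 2: contraction and uniqueness.} Let $(T,h,F,G)$ and $(T',h',F',G')$ solve \eqref{eq:E} for the sources $\mu$ and $\mu'$. After removing null sets we may assume $G=G'$. Put $\varphi(x)=\inf_{y\in G}\{c(x,y)+\lambda\log h(y)\}$, define $\varphi'$ likewise, and let
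\[
E=\{y\in G:h(y)>h'(y)\},\qquad U=\{\varphi'<\varphi\}.
\]
The set $U$ is Borel because $\varphi$ and $\varphi'$ are upper semicontinuous. If $x\in F$ and $T(x)\in E$, then
\[
\varphi'(x)\le c(x,T(x))+\lambda\log h'(T(x))<\varphi(x),
\]
so $x\in U$. If $x\in F'\cap U$, then
\[
c(x,T'(x))+\lambda\log h'(T'(x))=\varphi'(x)<\varphi(x)\le c(x,T'(x))+\lambda\log h(T'(x)),
\]
so $T'(x)\in E$. Consequently
\[
\tfrac12\|h\nu-h'\nu\|_1=\mu(T\in E)-\mu'(T'\in E)\le\mu(U)-\mu'(U)\le\tfrac12\|\mu-\mu'\|_1 .
\]
This is \eqref{eq:contr}. For $\mu=\mu'$ it shows that the image is unique, and then $T$ is unique by Theorem~\ref{thm:mccann}. By Step 1, so is the minimizer.

\emph{Step 3: existence in general.} Let $\mu_j$ be $\mu$ conditioned on $\{|x|\le j\}$, for large $j$. Step 1 provides solutions $(T_j,h_j,F_j,G_j)$ for these sources. By \eqref{eq:contr}, $h_j$ converges in $L^1(\nu)$ to some $h$. Let $T$ be the $A$-monotone map from $\mu$ to $h\nu$. Theorem~\ref{thm:stab}(2) and Lemma~\ref{lem:comp} give $T_j\to T$ and $h_j(T_j)\to h(T)>0$ in measure. Pass to a subsequence along which all three convergences hold a.e.

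Let $G$ be the set of points of $\bigcap_jG_j$ at which $h_j\to h<\infty$. Let $F$ be the set of $x$ such that $x\in F_j$ for large $j$, $T_j(x)\to T(x)\in G$, and $h_j(T_j(x))\to h(T(x))>0$. Both sets have full measure. Inequality \eqref{eq:E} passes to the limit on $F\times G$, and it forces $h>0$ on $G$.
\end{proof}

\begin{lemma}\label{lem:meas}
If $z\mapsto\alpha_z$ and $z\mapsto\beta_z$ are Borel families in $\Pac(\R)$, then so is $z\mapsto\mathsf P_\kappa(\alpha_z|\beta_z)$.
\end{lemma}

\begin{proof}
We may assume $\kappa<\infty$. The function
\[
\Phi(\alpha,\beta,\rho)=\kappa\dkl(\rho\|\beta)+\min_{\gamma\in\Pi(\alpha,\rho)}\int(x-y)^2\,d\gamma
\]
is jointly lower semicontinuous for narrow convergence. So is $V(\alpha,\beta)=\inf_\rho\Phi$, because $(\rho_n)$ is tight whenever $(\beta_n)$ is tight and $\dkl(\rho_n\|\beta_n)$ is bounded. On $\{V<\infty\}$ the minimizing $\rho$ is unique by strict convexity, and its graph $\{\Phi=V<\infty\}$ is Borel. A map between standard Borel spaces with Borel graph is Borel \cite[Theorem 14.12]{Kec95}. This covers the sources $\alpha_z$ conditioned on $[-j,j]$. By \eqref{eq:contr}, the general case is their pointwise limit as $j\to\infty$.
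\end{proof}

\section{Supporting results for Section~\ref{sec:dyn}}\label{app:dyn}

\begin{lemma}\label{lem:interp}
Let $T$ be an $A$-monotone or KR map from $\mu$ to a measure in $\Pac(\R^d)$. There is a Borel set of full $\mu$-measure on which every $X_t=(1-t)\id+tT$, $t\in[0,1]$, is injective. Each $\rho_t=(X_t)_\sharp\mu$ has a density, and
\[
f=\rho_t(X_t)\det\big((1-t)I+tM\big)\qquad\mu\text{-a.e.}
\]
\end{lemma}

\begin{proof}
The case $t=1$ is contained in Section~\ref{sec:back}, so let $t<1$. If $T$ is $A$-monotone, then so is $X_t$, and
\[
(X_t(x)-X_t(\bar x))\cdot A(x-\bar x)\ge(1-t)\,(x-\bar x)\cdot A(x-\bar x).
\]
Thus $X_t$ has a Lipschitz inverse, and $\rho_t\ll dy$.

If $T$ is a KR map, each $X_{t,i}$ increases in $x_i$ with slope at least $1-t$. By induction, each $X_{t,1:i}$ is injective. The one-dimensional conditionals of $\rho_t$ are then the images of those of $\mu$ under increasing maps with Lipschitz inverses. So $\rho_t\ll dy$, and $X_t$ is the KR map from $\mu$ to $\rho_t$.

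In both cases the symmetrized Jacobian of $X_t$ is $(1-t)I+tM$, and \eqref{eq:jac} applies.
\end{proof}

An injective Borel map has a Borel inverse. Applying this to $(t,x)\mapsto(t,X_t(x))$ shows that the fields in \eqref{eq:interp} are jointly Borel.

\begin{lemma}\label{lem:bb}
Let $\eps\in(0,1]$ and $\lambda\in(0,\infty]$. If \eqref{eq:bb} is not identically $+\infty$, its unique minimizer is the pair $(\rho,v)$ built from $T_{\eps,\lambda}$ by \eqref{eq:interp}. Uniqueness of $v$ is understood $\rho_t\,dt$-a.e.
\end{lemma}

\begin{proof}
Let $(\rho,v)$ be any admissible pair with finite objective. We use the superposition principle \cite[Theorem 8.2.1]{AGS08}: a narrowly continuous solution of the continuity equation with $\int_0^1\!\int|v_t|^2d\rho_t\,dt<\infty$ consists of the time marginals of a probability measure $\eta$ on absolutely continuous curves with $\dot\omega_t=v_t(\omega_t)$ a.e. By Jensen's inequality,
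\[
\int_0^1\!\!\int\|v_t\|_\eps^2\,d\rho_t\,dt=\int\!\!\int_0^1\|\dot\omega_t\|_\eps^2\,dt\,d\eta\ge\int c_\eps(\omega_0,\omega_1)\,d\eta,
\]
with equality only if $\eta$-a.e.\ curve is affine. So \eqref{eq:bb} is at least the static minimum, which is therefore finite. The interpolation of $T_{\eps,\lambda}$ is admissible and attains this value. For any minimizer the curves are affine, and the law of $(\omega_0,\omega_1)$ is the unique static minimizer $(\id,T_{\eps,\lambda})_\sharp\mu$. This determines $\rho$ and $v$.
\end{proof}

\begin{thebibliography}{BHNZ25}

\bibitem[AGS08]{AGS08} L.~Ambrosio, N.~Gigli and G.~Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem[BBH26]{BBH26} R.~Baptista, B.~Bloem-Reddy and B.~Hosseini, Transport for conditional sampling: foundations and applications, arXiv:2611.01436, 2026.

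\bibitem[BHNZ25]{BHNZ25} R.~Baptista, F.~Hoffmann, M.~V.~H.~Nguyen and B.~Zhang, Knothe-Rosenblatt maps via soft-constrained optimal transport, arXiv:2511.04579, 2025.

\bibitem[BPB+24]{BPB24} R.~Baptista, A.-A.~Pooladian, M.~Brennan, Y.~Marzouk and J.~Niles-Weed, Conditional simulation via entropic optimal transport: toward non-parametric estimation of conditional Brenier maps, arXiv:2411.07154, 2024.

\bibitem[BC16]{BC16} A.~Blanchet and G.~Carlier, Optimal transport and Cournot-Nash equilibria, \emph{Math. Oper. Res.} 41 (2016), 125--145.

\bibitem[Bon13]{Bon13} N.~Bonnotte, From Knothe's rearrangement to Brenier's optimal transport map, \emph{SIAM J. Math. Anal.} 45 (2013), 64--87.

\bibitem[CGS10]{CGS10} G.~Carlier, A.~Galichon and F.~Santambrogio, From Knothe's transport to Brenier's map and a continuation method for optimal transport, \emph{SIAM J. Math. Anal.} 41 (2010), 2554--2576.

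\bibitem[CHSW24]{CHSW24} J.~Chemseddine, P.~Hagemann, G.~Steidl and C.~Wald, Conditional Wasserstein distances with applications in Bayesian OT flow matching, arXiv:2403.18705, 2024.

\bibitem[Csi75]{Csi75} I.~Csisz\'ar, $I$-divergence geometry of probability distributions and minimization problems, \emph{Ann. Probab.} 3 (1975), 146--158.

\bibitem[DF13]{DF13} G.~De~Philippis and A.~Figalli, Second order stability for the Monge-Amp\`ere equation and strong Sobolev convergence of optimal transport maps, \emph{Anal. PDE} 6 (2013), 993--1000.

\bibitem[HHT23]{HHT23} B.~Hosseini, A.~W.~Hsu and A.~Taghvaei, Conditional optimal transport on function spaces, arXiv:2311.05672, 2023.

\bibitem[JKT20]{JKT20} M.~Jacobs, I.~Kim and J.~Tong, The $L^1$-contraction principle in optimal transport, arXiv:2006.09557, 2020.

\bibitem[Kec95]{Kec95} A.~S.~Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

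\bibitem[KMS24]{KMS24} G.~Kerrigan, G.~Migliorini and P.~Smyth, Dynamic conditional optimal transport through simulation-free flows, arXiv:2404.04240, 2024.

\bibitem[Kno57]{Kno57} H.~Knothe, Contributions to the theory of convex bodies, \emph{Michigan Math. J.} 4 (1957), 39--52.

\bibitem[LS25]{LS25} F.~L\'eger and M.~Sylvestre, A synthetic approach to comparison principles for variational problems, with applications to optimal transport, arXiv:2506.18884, 2025.

\bibitem[McC95]{McC95} R.~J.~McCann, Existence and uniqueness of monotone measure-preserving maps, \emph{Duke Math. J.} 80 (1995), 309--323.

\bibitem[McC97]{McC97} R.~J.~McCann, A convexity principle for interacting gases, \emph{Adv. Math.} 128 (1997), 153--179.

\bibitem[Ros52]{Ros52} M.~Rosenblatt, Remarks on a multivariate transformation, \emph{Ann. Math. Statist.} 23 (1952), 470--472.

\end{thebibliography}

\end{document}
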